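# Surface-Based Attitude Control: Exact Regions of Attraction and the Error Functions That Admit a Linear Lift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The surface-based quadrotor controller of Ramp and Papadopoulos can be run with either of two attitude error functions. For the model without disturbances or saturation, and for all positive gains, its attitude error dynamics are solved in Bessel functions for both choices. Both regions of attraction are determined exactly. With the trace error, the states that fail to converge form one explicit hypersurface. With the square-root error, the share of attitudes that converge without meeting the singularity at 180° decays as the inverse fourth power of the surface variable. Both solutions come from a lift to a linear system whose matrix is affine in the surface variable. The functions that admit such a lift near the identity are classified on every compact simple Lie group. Up to local isomorphism, the nonconstant ones are exactly the weighted trace functions of SO(n) and Sp(n). On SO(3), the only such error functions that depend on the error angle alone are, up to scale, the two that the controller uses.

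## I. Introduction

A quadrotor steers by turning its thrust axis, so its ability to recover from an upset depends on the region of attraction of its attitude loop. No continuous static feedback makes that region the whole state space [2]. It is usually described indirectly, by a Lyapunov estimate from inside or by showing that its complement has measure zero.

Earlier work includes Lyapunov estimates for geometric tracking controllers [1], [3], [4], designs based on sliding variables [5], [6], and a numerical computation of the non-convergent states of a PD attitude controller [7]. Exact solutions are known for first-order loops, namely kinematic feedback laws [8], complementary filters [9], and gradient flows of trace functions on classical groups [10]. We know of no closed-form region of attraction for a smooth second-order attitude loop on SO(3).

This work concerns the controller of Ramp and Papadopoulos [1]. They offer two error functions, selected for their transient performance, and give one inner estimate of the region of attraction for both. We ask what the true regions are, and whether anything distinguishes these two functions from all others. The contributions are:

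(a) For the ideal model, the second-order closed loop is solved for both functions, and both regions of attraction are found exactly (Propositions 1 and 2).

(b) The property behind these solutions, a linear lift, is characterized locally on all compact simple Lie groups (Proposition 3). Among error functions of the rotation angle, only multiples of the two in [1] have it. There are two because $\mathfrak{so}(3)\cong\mathfrak{sp}(1)$.

Two ingredients are known. Trace functions lead to Riccati equations, which can be linearized [10], [11]. Two-state linear systems with exponential coupling lead to Bessel functions, as in Demkov's collision model [12].

The closest result to (b) is Nagano's study of compact symmetric spaces with a Lie transformation group larger than the isometry group [13]. It suggests the list obtained here. Our direct proof assumes only one-sided translations and a locally defined function with no symmetry.

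## II. Quadrotor Kinetics Model

The model is that of [1], with known parameters, no disturbances and no actuator limits:

$$
m\ddot{\mathbf x}=-mg\mathbf E_3+fR\mathbf e_3,\qquad
\mathbf J\dot{\boldsymbol\omega}=\mathbf u-\boldsymbol\omega\times\mathbf J\boldsymbol\omega,\qquad
\dot R=RS(\boldsymbol\omega).
\tag{1}
$$

Here $\mathbf x$ is the position, $R\in\mathrm{SO}(3)$ the attitude, $\boldsymbol\omega$ the body angular velocity and $\mathbf J$ the inertia matrix. The inputs are the thrust $f$ and the moment $\mathbf u$. The vectors $\mathbf E_3,\mathbf e_3$ are the third inertial and body axes, and $S(\mathbf a)\mathbf b=\mathbf a\times\mathbf b$.

Quaternions are written $y=y_0+\mathbf y$, with Euclidean inner product $\langle\cdot,\cdot\rangle$. Vectors in $\mathbb R^3$ are identified with imaginary quaternions.

## III. Quadrotor Tracking Controls

### A. Attitude Control Mode

*1) Attitude tracking errors.* For a smooth command with $\dot R_d=R_dS(\boldsymbol\omega_d)$, put $Q=R_d^TR$ and $\mathbf e_\omega=\boldsymbol\omega-Q^T\boldsymbol\omega_d$. Let $q$ be a unit quaternion of $Q$.

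An *error function* $\Psi$ is a smooth function with a nondegenerate minimum $\Psi(I)=0$. Its error vector $\mathbf e_R$ is defined by $d\Psi(QS(\boldsymbol\xi))=\mathbf e_R^T\boldsymbol\xi$. The two choices in [1] are

$$
\Psi_1=\tfrac12\operatorname{tr}(I-Q)=2|\mathbf q|^2,\qquad
\Psi_2=2-\sqrt{1+\operatorname{tr}Q}=2-2q_0 .
\tag{2}
$$

The second, taken from [4], is used only for error angles below 180°, where we choose $q_0>0$. We also treat the weighted trace errors $\Psi_D=2\mathbf q^TD\mathbf q$, with $D$ symmetric and positive definite. The matrix $D$ acts on quaternions by $Dy=D\mathbf y$.

*2) Attitude tracking controller.* With the surface $\mathbf s_R=k_R\mathbf e_R+k_\omega\mathbf e_\omega$ and positive gains $k_R,k_\omega,\eta$, the control moment of [1] is

$$
\mathbf u=\boldsymbol\omega\times\mathbf J\boldsymbol\omega-\mathbf J\Big(\frac{k_R}{k_\omega}\dot{\mathbf e}_R+S(\boldsymbol\omega)Q^T\boldsymbol\omega_d-Q^T\dot{\boldsymbol\omega}_d+\eta\,\mathbf s_R\Big).
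\tag{3}
$$

In the variables of Table I, substitution into (1) gives

$$
\dot Q=QS(\mathbf s-k\mathbf e_R),\qquad \dot{\mathbf s}=-\lambda\mathbf s .
\tag{4}
$$

**Table I.** Closed-loop variables.

| Symbol | Meaning |
|---|---|
| $k=k_R/k_\omega$, $\lambda=\eta k_\omega$, $\kappa=k/\lambda$ | sliding rate, reaching rate, and their ratio |
| $\mathbf s=\mathbf s_R/k_\omega=\sigma\mathbf n$ | surface variable, with length $\sigma$ and constant direction $\mathbf n$ |
| $z=\sigma/(2\lambda)=z(0)e^{-\lambda t}$ | scaled length of $\mathbf s$ |
| $\mathbf y=y_\parallel\mathbf n+\mathbf y_\perp$ | orthogonal splitting of a vector |
| $C_\nu=c_1J_\nu+c_2Y_\nu$ | combination of Bessel functions, with the same $c_1,c_2$ at orders $\nu$ and $\nu+1$ |

The *region of attraction* is the set of initial states whose solutions stay in the domain of the controller and satisfy $(Q,\mathbf e_\omega)\to(I,\mathbf 0)$. For $\kappa<1$, it is shown in [1] to contain the set

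$$
|\mathbf e_\omega|^2<2k\lambda(2-\Psi).
\tag{5}
$$

**Proposition 1.** *Let $k,\lambda>0$ and $\Psi=\Psi_D$. Define the quaternion*

$$
p(\mathbf s)=\sum_{j\ge0}p_j,\qquad p_0=1,\qquad p_j=-\tfrac12(j\lambda I+kD)^{-1}(p_{j-1}\mathbf s).
\tag{6}
$$

*(i) The series converges to a nonzero value for every $\mathbf s$. The region of attraction is exactly $\{\langle p(\mathbf s),q\rangle\ne0\}$, and each solution in it converges exponentially. From every other state, the error angle tends to 180°.*

*(ii) For $\Psi_1$ and $\mathbf s\ne\mathbf 0$, the condition in (i) is*

$$
q_0\,J_\nu(z)\ne q_\parallel\,J_{\nu+1}(z),\qquad \nu=\frac{\kappa-1}{2}.
\tag{7}
$$

*(iii) In the setting of (ii), the solution is $q=y/|y|$, where*

$$
y_0=z^{\nu+1}C_{\nu+1}(z),\qquad y_\parallel=z^{\nu+1}C_\nu(z),\qquad
\mathbf y_\perp=e^{-kt}e^{(z-z(0))S(\mathbf n)}\mathbf q_\perp(0).
\tag{8}
$$

*The real constants $c_1,c_2$ are fixed by $y(0)=q(0)$.*

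**Proof.** See Appendix A.

For each value of the surface variable, the failing attitudes are thus precisely those a half-turn away from the single attitude $p/|p|$. The second error function behaves differently.

**Proposition 2.** *Let $k,\lambda>0$, $\Psi=\Psi_2$, $q_0(0)>0$ and $\mathbf s(0)\ne\mathbf 0$. Put $w=z/2$ and $\mu=\kappa/4-1/2$. Let $A=\sqrt w\,C_{\mu+1}(w)$ and $B=\sqrt w\,C_\mu(w)$, with complex $c_1,c_2$ fixed by*

$$
A=\sqrt{(1+q_0)/2},\qquad B=\frac{q_\parallel+i|\mathbf q_\perp|}{2A}\qquad\text{at }t=0 .
$$

*(i) While $q_0>0$, the solution is $q=y/\rho$, where*

$$
\begin{gathered}
\rho=|A|^2+|B|^2,\qquad y_0=|A|^2-|B|^2,\\
y_\parallel=2\operatorname{Re}(\bar AB),\qquad
\mathbf y_\perp=e^{(z-z(0))S(\mathbf n)}\mathbf q_\perp(0).
\end{gathered}
\tag{9}
$$

*(ii) The initial state lies in the region of attraction if and only if*

$$
|C_\mu(w)|<|C_{\mu+1}(w)|\qquad\text{whenever }\ \kappa/4\le w\le w(0).
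\tag{10}
$$

*Convergence is then exponential. If $y_0$ stays positive up to and including a local minimum at some $t>0$, it stays positive forever.*

*(iii) For fixed $\mathbf s$, let $P(\sigma)$ be the Haar probability of the attitudes $Q$ for which $(Q,\mathbf s)$ lies in the region of attraction. Then $P(\sigma)=1$ for $\sigma\le k$, $P(\sigma)>0$ for all $\sigma$, and*

$$
P(\sigma)\sim\frac{8k^2\lambda^2}{\sigma^4}\qquad(\sigma\to\infty).
\tag{11}
$$

**Proof.** See Appendix B.

*3) Error functions with a linear lift.* Both proofs write the attitude as a fixed function of the solution of a linear equation. We now determine when this is possible.

Let $G$ be a compact connected Lie group with simple Lie algebra $\mathfrak g$ and a bi-invariant metric. The first equation of (4) is the case $G=\mathrm{SO}(3)$ of

$$
\dot Q=Qs-k\operatorname{grad}\Psi(Q),\qquad s\in\mathfrak g,\quad k>0 .
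\tag{12}
$$

A *linear lift* of $\Psi$ consists of a submanifold $M\subset\mathbb R^N$, a smooth map $\Pi$ from $M$ onto an open neighborhood of the identity, and $N\times N$ matrices $L(s)$ affine in $s$. For every $s$, the field $y\mapsto L(s)y$ must be tangent to $M$ and project under $\Pi$ to (12). The equation $\dot y=L(s(t))y$ then solves (12) in that neighborhood, whatever reaching law generates $s(t)$.

**Proposition 3.** *Let $\Psi$ be smooth near the identity of $G$, and not constant on any neighborhood of it. The following are equivalent.*

*(i) $\Psi$ has a linear lift.*

*(ii) On some neighborhood of the identity, $\operatorname{grad}\Psi$ and the left-invariant vector fields generate a finite-dimensional Lie algebra.*

*(iii) There is a local isomorphism of $G$ with $\mathrm{SO}(n)$ or with the quaternionic unitary group $\mathrm{Sp}(n)$ under which, near the identity,*

$$
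\Psi(Q)=c-\operatorname{Re}\operatorname{tr}(K^*Q).
\tag{13}
$$

*Here $c$ is a constant and $K$ is a real or quaternionic matrix, respectively.*

*In particular, an error function on $\mathrm{SO}(3)$ has a linear lift if and only if, near $I$, it equals some $\Psi_D$ or a positive multiple of $\Psi_2$. If it also depends only on the error angle, it is a multiple of $\Psi_1$ or $\Psi_2$ near $I$.*

**Proof.** See Appendix C.

For example, neither the squared rotation angle nor the blend $\Psi_1+\Psi_2$ has a linear lift. On $\mathrm{SU}(3)$ and on the exceptional groups, only functions constant near the identity have one. The proposition concerns lifts valid for all $s$. It does not exclude explicit formulas for special motions, such as those with $s\equiv0$.

### B. Position Control Mode

Let $\mathbf e_x=\mathbf x-\mathbf x_d$ and $\mathbf e_v=\dot{\mathbf e}_x$. The position gains of [1] combine into constants $c_x,c_v>0$, with

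$$
\mathbf U=mg\mathbf E_3+m\ddot{\mathbf x}_d-c_x\mathbf e_x-c_v\mathbf e_v,\qquad f=\mathbf U^TR\mathbf e_3 .
$$

The moment is (3), for a command satisfying $R_d\mathbf e_3=\mathbf U/|\mathbf U|$. As in [1], we assume that $\mathbf U$ never vanishes and is never parallel to the commanded heading. We do not determine which solutions satisfy this assumption.

**Proposition 4.** *Let $\Psi=\Psi_1$, let all gains be positive, and let $\ddot{\mathbf x}_d$ be bounded. A solution that exists and satisfies the assumption above for all $t\ge0$ has $(\mathbf e_x,\mathbf e_v,Q,\mathbf e_\omega)\to(\mathbf 0,\mathbf 0,I,\mathbf 0)$ if and only if $\langle p(\mathbf s(0)),q(0)\rangle\ne0$.*

**Proof.** The pair $(Q,\mathbf s)$ obeys (4), so Proposition 1 gives necessity. Sufficiency is the usual cascade argument [3], [6]. If $\phi$ is the error angle, then

$$
m\dot{\mathbf e}_v=-c_x\mathbf e_x-c_v\mathbf e_v+\mathbf X,\qquad |\mathbf X|\le|\mathbf U|\,\phi .
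$$

The unforced system is exponentially stable and $\phi$ decays exponentially. For small $\gamma>0$, variation of constants shows that $v=e^{\gamma t}|(\mathbf e_x,\mathbf e_v)|$ satisfies $v(t)\le c+c\int_0^t\phi v$ for some constant $c$. By Grönwall's inequality, $v$ is bounded. ∎

## IV. Results

### A. Recovery from a spin

Take $\Psi_1$, $Q(0)=I$ and $\mathbf e_\omega(0)=\omega_0\mathbf n$ with $\omega_0>0$. By (7), recovery fails exactly when

$$
\omega_0=2\lambda j_{\nu,N},\qquad N=1,2,\dots,
$$

where $j_{\nu,N}$ is the $N$-th positive zero of $J_\nu$.

Between the $N$-th and $(N+1)$-th of these rates, the error makes exactly $N$ net turns. To see this, note that the motion is a rotation about $\mathbf n$ through a continuous angle $\phi(t)$ with $\phi(0)=0$. Let $\beta(z)$ be the continuous argument of $J_\nu+iJ_{\nu+1}$, with $\beta(0^+)=0$.

By Appendix A(b), $\cos(\phi/2+\beta)$ keeps its sign. Hence $\phi\to2\pi N$ when $|\beta(z(0))-N\pi|<\pi/2$. The Bessel recurrences give

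$$
\beta'=1-\frac{\kappa}{z}\sin\beta\cos\beta .
$$

So $\beta$ crosses odd multiples of $\pi/2$ only upward, and it does so exactly at the zeros of $J_\nu$. This proves the count.

### B. Comparison with the Lyapunov estimate

The gains used with $\Psi_1$ in [1] give $k=37.5$, $\lambda=120$ and $\nu=-11/32$. At $Q=I$, the estimate (5) covers spins up to about 134 rad/s. The Euler–Rayleigh bounds [14, Ch. XV],

$$
4(\nu+1)\sqrt{\nu+2}<j_{\nu,1}^2<2(\nu+1)(\nu+3),
$$

place the first failure of the ideal model between 441 and 449 rad/s. All larger spins are also recovered, apart from a discrete set.

The gain condition $\kappa<1$ is not needed for almost global convergence under $\Psi_1$. The estimate (5), however, is false for every $\kappa>1$. Consider the rotation by $\pi-2\beta(z)$ about $\mathbf n$, with $\mathbf s=2\lambda z\mathbf n$. This state violates (7). As $z\to0$, we have $z\sim(1+\kappa)\beta$, so

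$$
|\mathbf e_\omega|^2=(2\lambda z-k\sin2\beta)^2\sim4\lambda^2\beta^2,\qquad 2k\lambda(2-\Psi_1)\sim4k\lambda\beta^2 .
$$

For $\kappa>1$ and small $z$, this non-convergent state satisfies (5).

Finally, the common estimate (5) hides a large difference between the two errors. For each $\mathbf s$, almost every attitude converges under $\Psi_1$, possibly after passing through 180°. Under $\Psi_2$, by (11), all but a vanishing share reach the singularity as $\sigma\to\infty$. Continuing those solutions requires a switching rule, as in [5], which is not analyzed here.

## V. Conclusion and Future Work

The ideal attitude loop of the surface-based controller was solved for both of its error functions, and its regions of attraction were determined for all positive gains. Up to scale and near the identity, these two functions are the only error functions of the rotation angle that have a linear lift. They are the lowest members of the orthogonal and symplectic families, which exhaust the possibilities on compact simple groups.

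A disturbance moment that depends only on time changes $\mathbf s(t)$ but preserves the lifts, so they may also yield exact robustness bounds. Motor saturation couples $\mathbf s$ to the attitude and remains open.

## Appendix A

**Proof of Proposition 1.** The quaternion kinematics are $\dot q=\frac12q\mathbf e_\omega$. The map $\boldsymbol\xi\mapsto q\boldsymbol\xi$ is an isometry onto the tangent space of the unit sphere. Hence $q\mathbf e_R=\frac12\nabla\Psi$, where $\nabla$ is the spherical gradient, and (4) becomes

$$
\dot q=\tfrac12q\mathbf s-\tfrac k4\nabla\Psi .
\tag{14}
$$

(a) *Lift.* We have $\nabla\Psi_D=4(Dq-\langle q,Dq\rangle q)$, and right multiplication by $\mathbf s$ is skew-symmetric. Therefore $q=y/|y|$, where

$$
\dot y=\tfrac12y\mathbf s-kDy,\qquad y(0)=q(0).
\tag{15}
$$

The norm $|y|$ is positive and nonincreasing. Moreover,

$$
\dot y_0=-\tfrac12\mathbf s^T\mathbf y,\qquad
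\frac{d}{dt}|\mathbf y|^2\le-2k\lambda_{\min}(D)|\mathbf y|^2+\sigma .
$$

Thus $\mathbf y\to\mathbf 0$ exponentially.

(b) *Conserved quantity.* Since $D$ is positive semidefinite on quaternions, $|p_j|\le z^j/j!$. So (6) converges and may be differentiated in time term by term. Each $p_j$ is homogeneous of degree $j$ in $\mathbf s$, which gives

$$
\dot p=-\lambda\sum_j jp_j=kDp+\tfrac12p\,\mathbf s .
$$

This is the adjoint equation of (15), so $h=\langle p,y\rangle$ is constant. Since $p$ solves a linear equation and tends to 1, it never vanishes. It also follows that $y_0(t)\to h$.

(c) *Dichotomy.* If $h\ne0$, then $|y|\ge|h|$. Hence $\mathbf q$ and $\mathbf e_\omega=\mathbf s-k\mathbf e_R$ tend to zero exponentially. If $h=0$, then

$$
|y_0(t)|\le\tfrac12\int_t^\infty\sigma|y|\le z(t)\,|y(t)| ,
$$

so $q_0\to0$. This proves (i).

(d) *Bessel form.* For $D=I$, the terms of (6) are alternately real and parallel to $\mathbf n$. Using $\mathbf n^2=-1$ and $\kappa=2\nu+1$, induction gives

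$$
p_{2j}=\frac{(-z^2/4)^j}{j!\,(\nu+1)\cdots(\nu+j)},\qquad
p_{2j+1}=-\frac{z\,p_{2j}}{2(\nu+j+1)}\,\mathbf n .
$$

Summing,

$$
p=\Gamma(\nu+1)(2/z)^\nu\big(J_\nu(z)-J_{\nu+1}(z)\mathbf n\big),
$$

which proves (ii).

With primes denoting $d/dz$, equation (15) splits into

$$
y_0'=y_\parallel,\qquad y_\parallel'=\frac\kappa zy_\parallel-y_0,\qquad
\dot{\mathbf y}_\perp=-k\mathbf y_\perp-\lambda zS(\mathbf n)\mathbf y_\perp .
$$

Formula (8) solves these equations, by the recurrences [14, Ch. III]

$$
(z^{\nu+1}C_{\nu+1})'=z^{\nu+1}C_\nu,\qquad (z^{-\nu}C_\nu)'=-z^{-\nu}C_{\nu+1}.
\tag{16}
$$

The constants exist and are unique because $J_{\nu+1}Y_\nu-J_\nu Y_{\nu+1}=2/(\pi z)$. ∎

## Appendix B

**Proof of Proposition 2.**

(a) *Lift.* For $\Psi_2$, equation (14) reads $\dot q=\frac12q\mathbf s+\frac k2(1-q_0q)$. Consider

$$
\dot y=\tfrac12y\mathbf s+\tfrac k2\rho,\qquad \dot\rho=\tfrac k2y_0,\qquad y(0)=q(0),\quad\rho(0)=1 .
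$$

This linear system conserves $|y|^2-\rho^2$, so $\rho=|y|>0$. Differentiation shows that $y/\rho$ solves the equation for $q$. In components,

$$
\dot y_0=\tfrac12(k\rho-\sigma y_\parallel),\quad
\dot y_\parallel=\tfrac\sigma2y_0,\quad
\dot\rho=\tfrac k2y_0,\quad
\dot{\mathbf y}_\perp=-\tfrac\sigma2S(\mathbf n)\mathbf y_\perp .
\tag{17}
$$

By (16), $\dot A=\frac14(kA-\sigma B)$ and $\dot B=\frac14(\sigma A-kB)$. It follows that (9) satisfies (17), with the correct initial values. This proves (i).

(b) *Region of attraction.* While $q_0>0$,

$$
\frac d{dt}(1-q_0)\le\frac\sigma2-\frac k2(1-q_0).
$$

So every solution with $y_0>0$ for all time converges exponentially. At a first zero of $y_0$ we have $\dot y_0\le0$. Then $\sigma y_\parallel\ge k\rho$, which forces $\sigma\ge k$, that is, $w\ge\kappa/4$. This proves (10). It also gives $P(\sigma)=1$ for $\sigma\le k$.

(c) *A monotone quantity.* While $\sigma>k$, define

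$$
\tanh\chi=\frac k\sigma,\qquad \Omega=\tfrac12\sqrt{\sigma^2-k^2},\qquad
\varepsilon=\frac{\dot\chi}{\Omega}=\frac{2k\lambda\sigma}{(\sigma^2-k^2)^{3/2}},
$$

$$
a=\rho\cosh\chi-y_\parallel\sinh\chi>0,\qquad b=y_\parallel\cosh\chi-\rho\sinh\chi .
$$

Then $\dot\varepsilon>0$, and (17) becomes

$$
\dot y_0=-\Omega b,\qquad \dot b=\Omega(y_0-\varepsilon a),\qquad \dot a=-\Omega\varepsilon b .
\tag{18}
$$

Also $a^2=y_0^2+b^2+c^2$, where $c=|\mathbf y_\perp|$ is constant. The function $F=a-\varepsilon y_0$ satisfies $\dot F=-\dot\varepsilon y_0$.

We claim that if $y_0>0$, $\sigma>k$ and $F\le c$ at some time, then $y_0$ never vanishes later. Suppose that $t^*$ is the next zero. By (b), $\sigma(t^*)\ge k$.

We have $\varepsilon y_0\to0$ as $t\uparrow t^*$. This is clear if $\sigma(t^*)>k$. If $\sigma(t^*)=k$, then (17) gives $\dot y_0(t^*)\ge0$, and hence $\dot y_0(t^*)=0$. In that case $y_0=O((t^*-t)^2)$, while $\varepsilon=O((t^*-t)^{-3/2})$.

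Since $a\ge c$, the limit of $F$ at $t^*$ is at least $c$. But $F$ decreases strictly from a value at most $c$. This contradiction proves the claim.

At a positive local minimum of $y_0$ with $\sigma>k$, equation (18) gives $b=0$ and $y_0\le\varepsilon a$. Hence

$$
F\le a-y_0^2/a=c^2/a\le c,
$$

and the claim applies. If $\sigma\le k$ at the minimum, (b) applies instead. This completes (ii).

(d) *Lower bound on $P$.* Under Haar measure, $(q_0,q_\parallel)$ is uniform on the half disc $q_0>0$, $q_0^2+q_\parallel^2\le1$, whose area is $\pi/2$. Put $\zeta=(y_0+ib)/a$. The map $(q_0,q_\parallel)\mapsto\zeta(0)$ is a diffeomorphism of the half disc. It tends to the identity in $C^1$ as $\sigma(0)\to\infty$.

Write $\zeta(0)=\xi_1+i\xi_2$ and $\varepsilon_0=\varepsilon(0)$. The condition $F(0)\le c$ reads $1-\varepsilon_0\xi_1\le\sqrt{1-|\zeta(0)|^2}$. It holds on the ellipse

$$
(1+\varepsilon_0^2)\xi_1^2-2\varepsilon_0\xi_1+\xi_2^2<0 .
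$$

This ellipse lies in the half disc and has area $\pi\varepsilon_0^2(1+\varepsilon_0^2)^{-3/2}$. By (c), $P>0$ and $P\ge2\varepsilon_0^2(1-o(1))$.

(e) *Upper bound on $P$.* In the time $\tau=\int_0^t\Omega$, equation (18) gives

$$
\frac{d\zeta}{d\tau}=i(\zeta-\varepsilon)+\varepsilon\zeta\operatorname{Im}\zeta,\qquad|\zeta|\le1 .
$$

As $\sigma(0)\to\infty$, the interval $0\le\tau\le2\pi$ lasts a time $O(1/\sigma(0))$. On it, $\varepsilon=\varepsilon_0(1+o(1))$ and $|\zeta|\le r+O(\varepsilon_0)$, where $r=|\zeta(0)-\varepsilon_0|$. Variation of constants yields, uniformly in the initial attitude,

$$
\zeta(\tau)=\varepsilon_0+(\zeta(0)-\varepsilon_0)e^{i\tau}+o(\varepsilon_0)+O(\varepsilon_0r).
$$

Choose $\tau$ so that the second term equals $-r$. Then $\operatorname{Re}\zeta(\tau)>0$ forces $r\le\varepsilon_0(1+o(1))$. Thus $P\le2\varepsilon_0^2(1+o(1))$. Since $\varepsilon_0\sim2k\lambda/\sigma(0)^2$, formula (11) follows. ∎

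## Appendix C

**Proof of Proposition 3.** Step (a) proves (iii)⇒(i)⇒(ii). Steps (b)–(f) prove (ii)⇒(iii). Standard facts on roots and weights are taken from [15].

(a) *The direct implications.* Assume (iii). After rescaling $K$, we may take the metric to be $\frac12\operatorname{Re}\operatorname{tr}(X^*X)$. Then $\operatorname{grad}\Psi=QK^*Q-K$. The classical substitution $Q=V_1V_2^{-1}$ maps the linear system

$$
\dot V_1=kKV_2,\qquad \dot V_2=kK^*V_1-sV_2
$$

to (12). Take $M=\{(QV_2,V_2)\}$, with $Q$ in the group near the identity and $V_2$ invertible. This gives (i).

Assume (i). Projection under $\Pi$ respects linear combinations and brackets. So each field in the generated algebra is the projection of a linear field. Since $\Pi$ is onto, that linear field determines it. The dimension is therefore at most $N^2$, which gives (ii).

(b) *A finite-dimensional space of functions.* Assume (ii), and shrink the neighborhood to the exponential image of a small ball. Let $\mathcal L$ be the complexification of the generated algebra. Let $\mathfrak g_{\mathbb C}$ act on complex functions by left-invariant differentiation. Let $W$ be the complex span of $1$, $\Psi$ and all iterated derivatives of $\Psi$.

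Left-invariant fields are Killing fields, so $[X,\operatorname{grad}f]=\operatorname{grad}(Xf)$. Thus $\operatorname{grad}W\subset\mathcal L$. Only constants have zero gradient, so $W$ is a finite-dimensional $\mathfrak g_{\mathbb C}$-module.

For $f\in W$, the function $t\mapsto(e^{(1-t)X}f)(\exp tX)$ has zero derivative. Hence

$$
f(\exp X)=(e^Xf)(I).
\tag{19}
$$

So every $f\in W$ is analytic and is a matrix coefficient of $W$. By complete reducibility, $W$ is the sum of the constants and at least one nontrivial irreducible module.

(c) *Gradients of highest weight vectors.* Fix a Cartan subalgebra and positive roots. Let $(\cdot,\cdot)$ be the Killing form, and choose root vectors with $(E_\beta,E_{-\beta})=1$.

Call a function $h$ *primitive of weight $\gamma$* if $E_\beta h=0$ for all $\beta>0$ and $Hh=\gamma(H)h$ for all Cartan elements $H$. Products of primitive functions are primitive, and their weights add.

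Let $f\in W$ be primitive of weight $\Lambda$. The metric is a multiple of the Killing form. Expanding in dual bases shows that $\operatorname{grad}f$ is a nonzero constant multiple of

$$
T_f=fH_\Lambda+\sum_{\beta>0}(E_{-\beta}f)E_\beta\in\mathcal L ,
$$

where $H_\Lambda$ is dual to $\Lambda$. For every primitive $h$ of weight $\gamma$, it follows that

$$
T_fh=(\Lambda,\gamma)\,fh .
\tag{20}
$$

(d) *A chain of brackets.* Fix a simple root $\alpha$. Take a finite-dimensional representation with a highest weight vector $v$ such that $E_{-\alpha}v\ne0$. Choose linear forms with $\ell_1(v)=0$ and $\ell_1(E_{-\alpha}v)=\ell_2(v)=1$. Near the identity, set

$$
u(Q)=\frac{\ell_1(Qv)}{\ell_2(Qv)},\qquad h=E_{-\alpha}u .
$$

Then $u$ is primitive of weight zero and $h(I)=1$. Since $\alpha$ is simple, $[E_\beta,E_{-\alpha}]$ is zero, a Cartan element or a positive root vector for each $\beta>0$. All of these annihilate $u$. Hence $h$ is primitive of weight $-\alpha$.

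Let $f_1,f_2,\dots$ be nonzero primitive elements of $W$, with weights $\Lambda_1,\Lambda_2,\ldots\ne0$. Repetitions are allowed. Define elements of $\mathcal L$ by $Z_0=E_{-\alpha}$ and $Z_r=[T_{f_r},Z_{r-1}]$. By (20), $T_{f_r}u=0$, so $Z_ru=T_{f_r}(Z_{r-1}u)$. Induction gives

$$
Z_ru=\gamma_1\cdots\gamma_r\,f_1\cdots f_r\,h,\qquad
\gamma_r=(\Lambda_r,\ \Lambda_1+\dots+\Lambda_{r-1}-\alpha).
\tag{21}
$$

The products $f_1\cdots f_rh$ are nonzero by analyticity. They have distinct weights, so they are linearly independent. But the space $\mathcal Lu$ is finite-dimensional. Therefore **for every such sequence and every simple root, some $\gamma_r$ vanishes.**

(e) *The possible weights.* Let $\Lambda\ne0$ be a highest weight of $W$. Applying (d) to the constant sequence gives, for each simple root $\alpha_i$,

$$
(\Lambda,\alpha_i)=t_i(\Lambda,\Lambda),\qquad t_i\in\{0,1,2,\dots\}.
$$

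Write $\Lambda=\sum n_i\varpi_i=\sum b_i\alpha_i$, where the $\varpi_i$ are the fundamental weights. Then $t_i\ge1$ exactly when $n_i\ge1$.

Let $d_i$ be the coefficient of $\alpha_i$ in $\varpi_i$. Fundamental weights have positive coefficients in the simple roots, so $b_i\ge n_id_i$. Expanding $(\Lambda,\Lambda)=\sum b_i(\Lambda,\alpha_i)$ now yields

$$
1=\sum_ib_it_i\ \ge\ \sum_in_id_it_i .
\tag{22}
$$

The numbers $d_i$ are as follows [15, §13.2].

| Type | $d_i$ |
|---|---|
| $A_l$, $l\ge1$ | $i(l+1-i)/(l+1)$ |
| $B_l$, $l\ge2$, and $C_l$, $l\ge3$ | $i$ for $i<l$, and $l/2$ for $i=l$ |
| $D_l$, $l\ge4$ | $i$ for $i\le l-2$, and $l/4$ otherwise |
| exceptional | at least $4/3$ |

In rank one, (22) says $n_1t_1=2$. So $\Lambda$ is $\varpi_1$ or $2\varpi_1$. These give the defining representations of $\mathrm{Sp}(1)$ and $\mathrm{SO}(3)$.

In higher rank, every $d_i\ge2/3$. Then (22) forces $\Lambda=\varpi_i$ and $t_i=1$ for a single $i$, and hence $d_i=1$. The cases are:

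- $\varpi_1$ for $B_l$, $C_l$ and $D_l$;
- $\varpi_2$ for $A_3$, where $\mathfrak g\cong\mathfrak{so}(6)$;
- $\varpi_2$ for $B_2$, where $\mathfrak g\cong\mathfrak{sp}(2)$;
- $\varpi_3$ and $\varpi_4$ for $D_4$, which triality carries to $\varpi_1$.

Each is the defining representation of $\mathrm{SO}(n)$ or $\mathrm{Sp}(n)$ under a local isomorphism.

(f) *Only one weight occurs.* Suppose that $W$ has two different nonzero highest weights.

In higher rank they are $\varpi_i$ and $\varpi_j$. Take $\alpha=\alpha_i$ and the sequence $\varpi_i,\varpi_j,\varpi_j,\dots$. Then $\gamma_1\ne0$, and

$$
\gamma_r=(\varpi_j,\ \varpi_i+(r-2)\varpi_j)>0\qquad(r\ge2).
$$

In rank one, take the sequence $\varpi_1,2\varpi_1,2\varpi_1,\dots$. Then $\gamma_1\ne0$, and

$$
\gamma_r=2(2r-5)(\varpi_1,\varpi_1)\ne0\qquad(r\ge2).
$$

Both cases contradict (d).

By (19), $\Psi$ is therefore a constant plus a sum of matrix coefficients of one defining representation. Such coefficients are complex linear combinations of the real coordinates of the matrix $Q$. Taking real parts gives (13).

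(g) *The case of SO(3).* Here (13) says that $\Psi$ is affine in $Q$ or affine in $q$. In the first case it is a quadratic form in $q$. A nondegenerate minimum of value zero at $q=1$ makes it $2\mathbf q^TD\mathbf q$ with $D$ positive definite. In the second case, the same condition makes it a positive multiple of $1-q_0$. Finally, $\Psi_D$ depends only on the angle exactly when $D$ is scalar. ∎
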